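\documentclass[a4paper,oneside,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,indentfirst}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}_{\mathcal F}}
\newcommand{\cS}{\mathcal{S}_{\mathcal F}}
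\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp integrability of the terminal value for infinitely anticipated backward stochastic evolution equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}:
This paper determines how integrable the terminal value $\xi$ of a Hilbert-valued infinitely anticipated backward stochastic evolution equation (IABSEE) must be, in a Brownian filtration. The generator satisfies a pointwise Lipschitz condition, with constant $L>0$ for the conditionally expected supremum of the future path of $Y$, constant $\gamma\ge0$ for the current value of $Z$, and a finite lag measure for the later values of $Z$. Suppose that this measure gives mass $O(h)$ to $(0,h]$. Then a law of $|\xi|$ guarantees a class (D) solution for all such generators with bounded free term if and only if it integrates a function which behaves at infinity like
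\[
x\exp\Big(\tfrac{\gamma+\sqrt{\gamma^2+2L}}{2}\sqrt{2T\log x}\Big)\quad\text{if }\gamma>0,
\qquad
x\exp\big(\sqrt{LT\log x}\big)(\log x)^{LT/8}\quad\text{if }\gamma=0 .
\]
For an arbitrary finite lag measure, the critical constant in the exponential is the same.

\section{Introduction.}

Anticipated backward equations describe quantities whose present drift depends on a forecast of their own future. They arise as adjoint equations of delayed control systems, and in valuation problems where collateral is adjusted to the largest expected future exposure \cite{FT}. In the second situation the generator involves the supremum of the future path. The maximal operator is unbounded on $L^1$, and the equation feeds it back into itself at every instant. It is therefore not clear which terminal values such an equation can accept.

Anticipated backward stochastic differential equations (BSDEs) were introduced by Peng and Yang \cite{PY}, and Yang and Elliott \cite{YE} allowed the generator to depend on a future segment through a time-integrated norm. Dependence through the supremum norm was studied by Fujii and Takahashi \cite{FT} for bounded data and by Cheng and Yang \cite{CY} for square-integrable data. Cheng \cite{Cheng} carried the latter theory to Hilbert spaces, where the IABSEE is the adjoint equation of a control problem with infinite delay.

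For scalar equations without anticipation, much finer results are available. If the generator is $\gamma$-Lipschitz in $z$, the relevant scale is
\[
\psi_\mu(x):=x\exp\big(\mu\sqrt{2\log(1+x)}\big).
\]
Hu and Tang \cite{HT} proved existence when $\E[\psi_\mu(|\xi|)]<\infty$ for some $\mu>\gamma\sqrt T$, and showed that $\mu<\gamma\sqrt T$ does not suffice. Uniqueness is due to Buckdahn, Hu and Tang \cite{BHT}, and the case $\mu=\gamma\sqrt T$ to Fan and Hu \cite{FH}. Fan, Hu and Tang \cite[Remark 2.6]{FHT} showed that the critical function cannot be divided by an iterated logarithm. The Lipschitz constant in $y$ plays no role in these thresholds. We know of no corresponding result for generators that depend on the future supremum.

In this paper, we study this question for the IABSEE of \cite{Cheng},
\begin{equation}\label{eq:main}
Y(t)=\xi+\int_t^T f(s,Y_{s+},Z_{s+})\,ds-\int_t^T Z(s)\,dW(s),\qquad t\in[0,T],
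\end{equation}
where $Y_{s+},Z_{s+}$ are the future trajectories, prescribed after time $T$. Our Lipschitz condition (Assumption~\ref{ass:lip}) is a pointwise, hence stronger, form of the mean-square condition in \cite{Cheng}. It involves a constant $L>0$ for the future supremum of $Y$, a constant $\gamma\ge0$ for the current value of $Z$, and a finite measure $\alpha$ on $(0,\infty)$ for the later values of $Z$. Set
\begin{equation}\label{eq:Psi}
c:=\frac{\gamma+\sqrt{\gamma^2+2L}}{2},\qquad
w(u):=\begin{cases}e^{c\sqrt{2Tu}},&\gamma>0,\\[2pt] e^{\sqrt{LTu}}\,(1+u)^{LT/8},&\gamma=0,\end{cases}
\qquad \Psi(x):=x\,w(\log(1+x)).
\end{equation}
The paper makes two contributions.

\begin{itemize}
\item \textbf{The exact integrability class.}
Suppose that $\alpha((0,h])=O(h)$, as is the case for finitely many point lags and for bounded densities. Then $\Psi$-integrable data give a solution, which is unique in the class of Definition~\ref{def:sol} (Theorem~\ref{thm:suff}). Conversely, every law that does not integrate $\Psi$ is the law of a terminal value for which one fixed admissible equation has no class (D) solution (Theorem~\ref{thm:nec}). For general $\alpha$, every $\psi_\mu$ with $\mu>c\sqrt T$ suffices. Thus the Lipschitz constant in $y$ enters the threshold, even for generators that do not depend on $z$.

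\item \textbf{The exact growth of the $L^p$ bound as $p\downarrow1$.}
Let $q=p/(p-1)$. For the scalar generator $L\,E_t[\sup_{t\le r\le T}|y(r)|]+\gamma|z(t)|$, the best constant in $Y(0)\le C_p\|\xi\|_p$, $\xi\ge0$, is comparable to $e^{c^2Tq/2}$ if $\gamma>0$ and to $(qe^{q})^{LT/4}$ if $\gamma=0$ (Theorem~\ref{thm:growth} and Remark~\ref{rem:sharp}). A direct use of Doob's inequality gives only $e^{(\gamma^2+2L)Tq/2}$. The additional power at $\gamma=0$ comes from martingales that spend almost all of their time resting in deep drawdowns.
\end{itemize}

Several tools are borrowed. The link between expected maximum and entropy underlies the sharp $L\log L$ inequalities of Gilat \cite{Gilat} and Harremo\"es \cite{Har}. The stopping times in our examples are of Az\'ema--Yor type \cite{AY}. The passage from $L^p$ bounds to an Orlicz class follows Yano's extrapolation method \cite{Yano}, and uniqueness is proved on successive short intervals as in \cite{BHT,FH}.

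Section~\ref{sec:pre} fixes the setting and gives the elementary $L^p$ theory. Section~\ref{sec:ext} proves the growth estimate. Section~\ref{sec:solv} derives the necessary and the sufficient conditions, and Section~\ref{sec:app} applies them to a valuation equation.

\section{Preliminary.}\label{sec:pre}

\subsection{Notations and Functional Spaces.}

Let $W$ be an $m$-dimensional Brownian motion with augmented natural filtration $\{\cF_t\}$, and write $E_t=\E[\,\cdot\,|\cF_t]$. Conditional expectations of processes are understood as optional projections. Let $H\ne\{0\}$ be a real separable Hilbert space. The symbol $|\cdot|$ denotes both the norm of $H$ and the Hilbert--Schmidt norm of $\mathcal L_2(\mathbb R^m,H)$. Unless otherwise stated, $p\in(1,2]$ and $q=p/(p-1)$, and $\|\cdot\|_p$ is the norm of $L^p(\Omega)$. We use the following spaces of processes on $[0,T]$:
\begin{itemize}
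\item $\cM^p$, $p\ge1$: progressively measurable $F$, with the equivalent norms
\[
\|F\|_{p,\beta}:=\Big(\E\int_0^T|e^{\beta t}F(t)|^p\,dt\Big)^{1/p},\qquad\beta\ge0 .
\]
\item $\cS^p$: continuous adapted $y$ with $y^*(0)\in L^p$, where $y^*(t):=\sup_{t\le r\le T}|y(r)|$.
\item $\mathcal D$: pairs $(y,z)$, with $y$ continuous, adapted and $H$-valued and $z$ progressively measurable and $\mathcal L_2(\mathbb R^m,H)$-valued, for which the norm $\E\int_0^T(y^*(t)+|z(t)|)\,dt$ is finite.
\end{itemize}

Fix $L>0$, $\gamma\ge0$ and a finite nonnegative measure $\alpha$ on $(0,\infty)$, and put
\[
\cN y(t):=E_t[y^*(t)],\qquad
\cA z(t):=E_t\Big[\int_{(0,T-t]}|z(t+\theta)|\,\alpha(d\theta)\Big],\qquad
\hat\alpha(\beta):=\int e^{-\beta\theta}\alpha(d\theta).
\]
The constant $C\ge1$ may change from line to line. It may depend on $L,\gamma,\alpha,T$ and on other fixed parameters, but never on $p$ or on the data. Statements on $[0,T]$ are also used on subintervals $[t_0,t_1]$, with the weight $e^{\beta(t-t_0)}$.

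\subsection{Infinitely anticipated equations with \texorpdfstring{$L^p$}{Lp} data.}

Since the values of $(Y,Z)$ after $T$ are given, we regard them as part of $f$. The generator is then a function of the unknown paths on $[0,T]$. We call $f^0(t):=f(t,0,0)$ the free term; it carries the contribution of the prescribed future.

\begin{assumption}\label{ass:lip}
(Pointwise Lipschitz condition) The generator $f$ maps $\mathcal D$ into the $H$-valued processes of $\cM^1$, and for all $(y,z),(y',z')\in\mathcal D$,
\[
|f(t,y_{t+},z_{t+})-f(t,y'_{t+},z'_{t+})|\le L\,\cN(y-y')(t)+\gamma|z(t)-z'(t)|+\cA(z-z')(t)\quad\text{a.e., a.s.}
\]
\end{assumption}

\begin{definition}\label{def:sol}
A solution of \eqref{eq:main} is a pair $(Y,Z)\in\mathcal D$ such that $\int_0^T|Z|^2dt<\infty$ and \eqref{eq:main} hold a.s. It is called regular if $Y$ is of class (D) and for every $t_0\in(0,T)$ there is $\mu>0$ with
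\[
\E\int_{t_0}^T\psi_\mu\big(|f(t,Y_{t+},Z_{t+})|\big)\,dt<\infty .
\]
\end{definition}

For $\xi\in L^1(\cF_T;H)$ and $F\in\cM^1$, the pair \emph{generated by} $(\xi,F)$ consists of $Y(t)=E_t[\xi+\int_t^TF\,ds]$ and the integrand $Z$ in $dY=-F\,dt+Z\,dW$. If $(\xi_n,F_n)\to(\xi,F)$ in $L^1\times\cM^1$, then by Doob's weak inequality
\begin{equation}\label{eq:ucp}
(Y_n-Y)^*(0)+\int_0^T|Z_n-Z|^2dt\longrightarrow0\quad\text{in probability.}
\end{equation}
For the pair generated by $(0,F)$ we write $\cK F:=L\,\cN Y+\gamma|Z|+\cA Z$.

\begin{lemma}\label{lem:lin}
Let $(Y,Z)$ be generated by $\xi\in L^p$ and $F\in\cM^p$, and let $\beta\ge0$. Then $Y\in\cS^p$ and
\begin{align}
\|Z\|_{p,\beta}^2&\le 2q\Big(\|Y\|_{p,\beta}^{2-p}\big(e^{\beta T}\|\xi\|_p\big)^p+\|Y\|_{p,\beta}\|F\|_{p,\beta}\Big),\label{eq:Z}\\
\|\cA Z\|_{p,\beta}&\le\hat\alpha(\beta)\|Z\|_{p,\beta}.\label{eq:A}
\end{align}
Moreover, there is $K_0>0$, independent of $p$, such that
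\begin{equation}\label{eq:K}
\|\cK F\|_{p,K_0q}\le\tfrac12\|F\|_{p,K_0q}.
\end{equation}
\end{lemma}

\begin{proof}
Doob's inequality gives $Y\in\cS^p$. As in \cite{BDHPS}, put $R=(|Y|^2+\delta)^{1/2}$ and apply It\^o's formula to $e^{p\beta t}R^p$. After localization,
\[
\frac{p(p-1)}2\,\E\int_0^Te^{p\beta t}R^{p-2}|Z|^2dt\le e^{p\beta T}\E[R(T)^p]+p\|R\|_{p,\beta}^{p-1}\|F\|_{p,\beta}.
\]
By H\"older's inequality, $\|Z\|_{p,\beta}^2\le\|R\|_{p,\beta}^{2-p}\,\E\int_0^Te^{p\beta t}R^{p-2}|Z|^2dt$. Letting $\delta\downarrow0$ gives \eqref{eq:Z}. Estimate \eqref{eq:A} follows from the inequalities of Jensen and Minkowski.

If $\xi=0$, then $\|Y(t)\|_p$ and $q^{-1}\|Y^*(t)\|_p$ are at most $\int_t^T\|F(s)\|_p\,ds$. Young's convolution inequality gives $\|Y\|_{p,\beta}\le\beta^{-1}\|F\|_{p,\beta}$ and $\|\cN Y\|_{p,\beta}\le q\beta^{-1}\|F\|_{p,\beta}$. Hence
\[
\|\cK F\|_{p,\beta}\le\Big(Lq/\beta+(\gamma+\hat\alpha(0))\sqrt{2q/\beta}\Big)\|F\|_{p,\beta},
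\]
which implies \eqref{eq:K}.
\end{proof}

By \eqref{eq:K}, the map sending $F$ to $f(\cdot,Y_{\cdot+},Z_{\cdot+})$, with $(Y,Z)$ generated by $(\xi,F)$, is a contraction. This gives the following result.

\begin{corollary}\label{cor:Lp}
Under Assumption~\ref{ass:lip}, let $\xi\in L^p$ and $f^0\in\cM^p$. Then \eqref{eq:main} has a unique solution in $\cS^p\times\cM^p$, and it depends continuously on $\xi\in L^p$.
\end{corollary}

\subsection{Extrapolation.}

\begin{lemma}\label{lem:yano}
Let $\lambda$ be a finite measure, $\mu>0$ and $b\ge0$. Below, $p_k$ is the exponent conjugate to $q_k$.
\begin{enumerate}
\item[(i)] Let $v(u)=e^{\mu\sqrt{2u}}(1+u)^b$ and $q_k=\max\{2,\sqrt{2k}/\mu\}$. If $\zeta\ge0$ and $\int\zeta\,v(\log(1+\zeta))\,d\lambda<\infty$, then
\[
\sum_{k\ge1}q_k^{2b}\,e^{\mu^2q_k/2}\,e^k\,\lambda(\zeta>e^k)^{1/p_k}<\infty .
\]
\item[(ii)] If $q_k\ge2$ are arbitrary and $\sum_ke^{\mu^2q_k/2}\|F_k\|_{L^{p_k}(\lambda)}<\infty$, then $\int\psi_\mu(\sum_k|F_k|)\,d\lambda<\infty$.
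\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $m_k=\lambda(\zeta>e^k)$ and $s_k=e^{-k}k^{-2}/v(k)$. Then
\[
m_k^{1/p_k}\le(m_k+s_k)s_k^{-1/q_k}\le C(m_k+s_k)e^{k/q_k},\qquad q_k^{2b}e^{\mu^2q_k/2+k/q_k}\le Cv(k).
\]
So the $k$-th term is at most $C(e^kv(k)m_k+k^{-2})$, which is summable.

(ii) Since $\mu\sqrt{2u}\le\mu^2q/2+u/q$, we have $\psi_\mu(x)\le Cx+2e^{\mu^2q/2}x^p$. With $r_k=e^{\mu^2q_k/2}\|F_k\|_{L^{p_k}(\lambda)}$, this gives $\int\psi_\mu(|F_k|/r_k)\,d\lambda\le C$ whenever $r_k>0$. The function $\psi_\mu$ is convex and satisfies $\psi_\mu(2x)\le C\psi_\mu(x)$ \cite[Lemma 2.2]{FH}. Jensen's inequality with weights proportional to $r_k$ completes the proof.
\end{proof}

\section{The extremal equation and its growth near \texorpdfstring{$L^1$}{L1}.}\label{sec:ext}

This section studies the scalar equation
\begin{equation}\label{eq:ext}
X(t)=\zeta+\int_t^T\big(L\,\cN X(s)+\gamma|V(s)|+g(s)\big)ds-\int_t^TV(s)\,dW(s),
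\end{equation}
with data $\zeta\ge0$ and $g\ge0$. It will dominate the Hilbert-valued equations, and it will also supply the counterexamples.

\subsection{Comparison and the main estimate.}

For progressively measurable $\vartheta$ with $|\vartheta|\le\gamma$, let $P^\vartheta$ be the measure under which $W-\int\vartheta\,dt$ is a Brownian motion. For $\eta\ge0$ put $\mathcal E_t[\eta]:=\operatorname{ess\,sup}_\vartheta E^\vartheta_t[\eta]$. A nonnegative continuous adapted process $U$ is a \emph{supersolution} with data $(\zeta,g)$ if
\[
U(t)\ge\mathcal E_t\Big[\zeta+\int_t^T(L\,\cN U+g)\,ds\Big],\qquad t\in[0,T].
\]
It is a \emph{subsolution} if the reverse inequality holds and $U\in\cS^p$ for some $p>1$. Since $\mathcal E_t$ and $\cN$ are subadditive, a sum of supersolutions is a supersolution for the sum of the data.

If $X\ge0$ solves \eqref{eq:ext}, then $X+\int_0^\cdot(L\,\cN X+g)\,ds$ is a nonnegative local supermartingale under every $P^\vartheta$, and a local martingale for $\vartheta=\gamma V/|V|$ (with $0/0=0$). Hence $X$ is a supersolution. If $X\in\cS^p$ and $g\in\cM^p$, it is also a subsolution, because $L^p(P)\subset L^1(P^\vartheta)$.

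\begin{lemma}\label{lem:comp}
If $U$ is a subsolution and $U'$ is a supersolution with the same or larger data, then $U\le U'$.
\end{lemma}

\begin{proof}
The process $G=(U-U')^+$ belongs to $\cS^p$, and $\cN U\le\cN U'+\cN G$. Hence $G(r)\le L\,\mathcal E_r[\int_t^T\cN G\,ds]$ for $r\ge t$. For $1<p'<p$, H\"older's inequality bounds $\mathcal E_r[\eta]$ by a multiple of $(E_r[\eta^{p'}])^{1/p'}$. Doob's inequality in $L^{p/p'}$ then gives $\|G^*(t)\|_p\le C_p\int_t^T\|G^*(s)\|_p\,ds$, and Gr\"onwall's inequality yields $G=0$.
\end{proof}

Note that $c^2=\gamma c+L/2$. Define
\[
\Lambda(q):=\frac{c^2}2\,q\quad\text{if }\gamma>0,\qquad\qquad\Lambda(q):=\frac L4\,(q+\log q)\quad\text{if }\gamma=0 .
\]
In both cases $c^2q/2\le\Lambda(q)\le Cq$.

\begin{theorem}\label{thm:growth}
Let $X\in\cS^p$ solve \eqref{eq:ext} with $0\le\zeta\in L^p$ and $g=0$. Then
\begin{equation}\label{eq:growth}
X(t)\le Ce^{(T-t)\Lambda(q)}\big(E_t[\zeta^p]\big)^{1/p},\qquad t\in[0,T],
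\end{equation}
where $C$ depends only on $L$, $\gamma$ and an upper bound for $T$.
\end{theorem}

We begin with reductions common to both cases. By Corollary~\ref{cor:Lp} and density, we may take $\zeta=\sum_i\one_{A_i}\zeta_i$, where $(A_i)$ is a finite $\cF_t$-measurable partition, each $\zeta_i$ depends only on the increments of $W$ after $t$, and $\log\zeta_i$ is bounded. On $[t,T]$ the solution splits in the same way. So it suffices to treat $t=0$ with $\log\zeta$ bounded. By Lemma~\ref{lem:comp}, $X$ is then a supermartingale with $\operatorname{ess\,inf}\zeta\le X\le e^{LT}\|\zeta\|_\infty$. By homogeneity we assume $X(0)=1$, and we have to show that
\begin{equation}\label{eq:goal}
\log\|\zeta\|_p\ge-T\Lambda(q)-C .
\end{equation}
Integrating the weak inequality $P(X^*(t)>x\,|\,\cF_t)\le X(t)/x$ gives, for every $\cF_t$-measurable $k\ge X(t)$,
\begin{equation}\label{eq:max}
\cN X(t)\le X(t)\Big(1+\log\frac{k}{X(t)}\Big)+E_t\big[(X^*(t)-k)^+\big].
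\end{equation}

\subsection{An entropy estimate for \texorpdfstring{$\gamma>0$}{gamma>0}.}

\begin{proof}[Proof of Theorem~\ref{thm:growth} for $\gamma>0$]
Set
\[
\sigma=V/X,\qquad r=\cN X/X,\qquad\rho=Lr+\gamma|\sigma|,\qquad B(t)=\int_0^t\rho\,ds,\qquad M=Xe^B,
\]
so that $dM=M\sigma\,dW$. Since $X$ is a bounded supermartingale which is bounded away from zero, $r$ is bounded and $\int\sigma\,dW$ is a BMO martingale. By the John--Nirenberg inequality, $\int_0^T|\sigma|^2dt$ has a finite exponential moment. Consequently $e^{B(T)}$ and $M^*(0)$ have moments of all orders, which justifies the expectations below.

Let $dQ=M(T)\,dP$ and $W^Q=W-\int\sigma\,dt$. In this proof, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(dt\otimes Q)$, and $\Sigma:=\|\sigma\|$. Then $\E^Q[\log M(T)]=\Sigma^2/2$. Put
\[
\bar M(t)=\max_{s\le t}M(s),\qquad a=\log\bar M,\qquad\Delta=a-\log M .
\]
The drawdown $\Delta$ is bounded, because $\log X$ is bounded and $B$ is nondecreasing.

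For $s\ge t$ we have $X(s)\le e^{-B(s)}\bar M(s)\le e^{-B(t)}\bar M(t)+\int_t^Te^{-B}d\bar M$. Taking $k=e^{-B(t)}\bar M(t)$ in \eqref{eq:max} gives
\[
\cN X(t)\le X(t)(1+\Delta(t))+E_t\Big[\int_t^Te^{-B}d\bar M\Big].
\]
Multiply by $\rho(t)e^{B(t)}$ and integrate against $dt\otimes P$. By Fubini's theorem, the last term contributes
\[
\E\int_0^T(1-e^{-B})\,d\bar M\le\E\int_0^TM\,da=\E^Q[a(T)].
\]
Therefore
\begin{equation}\label{eq:entropy}
\langle\rho,r\rangle\le\tfrac12\Sigma^2+\langle\rho,1+\Delta\rangle+\E^Q[\Delta(T)].
\end{equation}

We next estimate the drawdown. We have $d\Delta=da-\frac12|\sigma|^2dt-\sigma\,dW^Q$, and $da$ is carried by $\{\Delta=0\}$. The function $\phi(x)=e^{x/2}-1-x/2$ satisfies $\phi'(0)=0$, so It\^o's formula gives
\[
\E^Q[\phi(\Delta(t))]+\frac18\,\E^Q\int_0^t|\sigma|^2e^{\Delta/2}ds=\frac14\,\E^Q\int_0^t|\sigma|^2ds\le\frac{\Sigma^2}4 .
\]
Since $x^4\le C\phi(x)$ for $x\ge0$, it follows that
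\begin{equation}\label{eq:dd}
\|(1+\Delta)\sigma\|\le C\Sigma,\qquad\sup_{t\le T}\E^Q\big[(1+\Delta(t))^2\big]\le C(1+\Sigma).
\end{equation}

Let $\chi=\rho-c|\sigma|$ and $\theta=\gamma/(2c)\in(0,\frac12)$. Using $c^2=\gamma c+L/2$, then \eqref{eq:entropy} and \eqref{eq:dd}, we obtain
\begin{align*}
(1-\theta)\big(\|\rho\|^2-c^2\Sigma^2\big)+\theta\|\chi\|^2
&=\|\rho\|^2-\gamma\langle\rho,|\sigma|\rangle-\tfrac L2\Sigma^2
=L\big(\langle\rho,r\rangle-\tfrac12\Sigma^2\big)\\
&\le L\langle c|\sigma|+\chi,1+\Delta\rangle+L\,\E^Q[\Delta(T)]\\
&\le C(1+\Sigma)+C\|\chi\|\sqrt{1+\Sigma}.
\end{align*}
Because $\theta>0$, Young's inequality absorbs the last term. Thus $\|\rho\|^2\le c^2\Sigma^2+C(1+\Sigma)$, and so $\E^Q[B(T)]\le\sqrt T\|\rho\|\le c\sqrt T\,\Sigma+C$. Finally, $\E[\zeta^p]=\E^Q[M(T)^{p-1}e^{-pB(T)}]$, and Jensen's inequality gives
\[
\log\|\zeta\|_p\ge\frac{\Sigma^2}{2q}-c\sqrt T\,\Sigma-C\ge-\frac{c^2Tq}2-C .
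\]
This is \eqref{eq:goal}.
\end{proof}

\subsection{Counting drawdowns for \texorpdfstring{$\gamma=0$}{gamma=0}.}

When $\gamma=0$, the term $\theta\|\chi\|^2$ is absent and the drawdowns contribute to the growth. Let $\eps>0$ be smaller than a suitable absolute constant, and put
\[
\delta=\tfrac12\log(1/\eps),\qquad D=4\delta .
\]
Let $K$ be the running maximum of $X$, restarted at the current value of $X$ whenever $X/K$ reaches $e^{-D}=\eps^2$. We take $K$ right-continuous. There are finitely many restarts, since $\log X$ is continuous. Put $\Delta=\log(K/X)\in[0,D)$, and let $a$ be the continuous part of $\log K$. It is nondecreasing, $a(0)=0$, and $da$ is carried by $\{\Delta=0\}$. Since $X^*(t)\le K(t)+\int_t^TX\,da$, inequality \eqref{eq:max} gives
\begin{equation}\label{eq:max0}
\cN X\le X(1+\Delta)+R,\qquad R(t):=E_t\Big[\int_t^TX\,da\Big].
\end{equation}

For $0<b\le D$, define $\tau'_0=0$ and
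\[
\tau_i=\inf\{t>\tau'_{i-1}:\Delta(t-)=b\},\qquad\tau_i'=\inf\{t\ge\tau_i:\Delta(t)=0\},\qquad i\ge1 .
\]
Let $n_b$ be the number of $i$ with $\tau_i\le T$. Thus $n_b$ counts the drawdowns of depth $b$, and $n_D$ counts the restarts.

\begin{lemma}\label{lem:count}
For $\lambda>0$ and $\kappa=(1+\lambda e^b)/(1+\lambda)$, we have $\E\big[\zeta\,\kappa^{n_b}e^{-\lambda a(T)}\big]\le1+\lambda$.
\end{lemma}

\begin{proof}
Define
\[
J=\kappa^ie^{-\lambda a}\,\frac{X+\lambda K}{1+\lambda}\quad\text{on }[\tau_i',\tau_{i+1}),\qquad
J=\kappa^ie^{-\lambda a}X\quad\text{on }[\tau_i,\tau_i').
\]
Since $K(\tau_i-)=e^bX(\tau_i)$ and $K(\tau_i')=X(\tau_i')$, the process $J$ is continuous. Inside an interval of the first kind there is no restart, so $dK=K\,da=X\,da$ and
\[
d\big(e^{-\lambda a}(X+\lambda K)\big)=e^{-\lambda a}\big(dX-\lambda^2K\,da\big).
\]
On an interval of the second kind $a$ is constant. Hence $J$ is a nonnegative local supermartingale with $J(0)=1$. The claim follows from $\E[J(T)]\le1$.
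\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growth} for $\gamma=0$]
Below, $j$ ranges over the integers with $0\le j<D-\delta$. Set
\[
U_*=\big(\tfrac12-\eps\big)a(T)-\tfrac12(\log\zeta+D),\qquad U_j=\tfrac12n_{\delta+j}-\sqrt\eps\,e^{-j}a(T).
\]
Apply Lemma~\ref{lem:count} first with $b=D$ and $\lambda=\eps$. Here $\kappa=e^{D/2}$ and $Dn_D=a(T)-\log K(T)\ge a(T)-\log\zeta-D$. Then apply it with $b=\delta+j$ and $\lambda=e^{-b}$, for which $\kappa\ge e^{1/2}$. We obtain
\begin{equation}\label{eq:U}
\E[\zeta e^{U_*}]\le2,\qquad\E[\zeta e^{U_j}]\le2 .
\end{equation}
In particular $\E[e^{a(T)/4}]<\infty$, since $\log\zeta$ is bounded.

\emph{Step 1: a dual system.} Define positive continuous processes of finite variation by
\[
d\Gamma=L(1+\Delta)\Gamma\,dt+S\,da,\qquad dS=L\Gamma\,dt,\qquad\Gamma(0)=1,\quad S(0)=2\eps .
\]
Put $u=\eps\Gamma/S$, $v=(u-\frac12)/\sqrt\eps$ and $\Theta=\log(S/\eps)+u$. Then $\Gamma,S\le e^\Theta$, and
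\begin{equation}\label{eq:u}
du=\eps\,da-\frac L\eps\,u\big(u-\eps(1+\Delta)\big)dt,\qquad
d\Theta=\eps\,da+L\Big(\frac1{4\eps}-v^2+(1+\Delta)u\Big)dt .
\end{equation}
As $\sqrt\eps(1+D)\le1$, we have $(1+\Delta)u\le\frac12(1+\Delta)+\frac12(1+v^2)$. Therefore
\begin{equation}\label{eq:Theta}
\sup_{t\le T}\Theta(t)\le C+T\Lambda(1/\eps)+\eps\,a(T)+\frac L2\int_0^T(\Delta-\delta-v^2)^+dt .
\end{equation}
The process $\Gamma X+SR$ has drift $L\Gamma\,(X(1+\Delta)+R-\cN X)$, which is nonnegative by \eqref{eq:max0}. Its supremum is integrable, because $\sup e^\Theta\in L^2$ by \eqref{eq:Theta} and $\sup R\in L^2$ by Doob's inequality. It is thus a submartingale, and
\begin{equation}\label{eq:dual}
1\le\E[\zeta\,\Gamma(T)].
\end{equation}

\emph{Step 2: the time spent in deep drawdowns.} We have
\[
(\Delta-\delta-v^2)^+\le\sum_j(j+1)\,\one_{\{\Delta>\delta+j\}}\one_{\{v^2<j+1\}} .
\]
The set $\{\Delta>\delta+j\}$ is covered by the $n_{\delta+j}$ intervals $[\tau_i,\tau_i')$ associated with $b=\delta+j$. On each of them $a$ is constant. By \eqref{eq:u}, for small $\eps$, we have there $dv/dt\le-L\eps^{-3/2}/8$ whenever $v^2\le D+1$. So on each interval $v$ crosses $\{v^2<j+1\}$ at most once, in a time not exceeding $16\eps^{3/2}\sqrt{j+1}/L$. With $\omega_j=16\eps^{3/2}(j+1)^{3/2}$ and $C_0=16\sum_{j\ge0}(j+1)^{3/2}e^{-j}$, this gives
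\[
\frac L2\int_0^T(\Delta-\delta-v^2)^+dt\le\sum_j\frac{\omega_j}2\,n_{\delta+j}\le\sum_j\omega_jU_j+C_0\eps^2a(T).
\]

\emph{Step 3: H\"older's inequality.} Let $\eps'=(\eps+C_0\eps^2)/(1-2\eps)$, so that
\[
(\eps+C_0\eps^2)\,a(T)=\eps'(2U_*+\log\zeta+D).
\]
By \eqref{eq:Theta} and Step 2,
\[
\Gamma(T)\le Ce^{T\Lambda(1/\eps)}\,\zeta^{\eps'}\exp\Big(2\eps'U_*+\sum_j\omega_jU_j\Big).
\]
The total weight $\omega:=2\eps'+\sum_j\omega_j$ is at most $3\eps$, since $\sum_j\omega_j=O(\eps^{3/2}D^{5/2})$. Put $\eps''=\eps'/(1-\omega)$. H\"older's inequality for the measure $\zeta\,dP$, together with \eqref{eq:U} and \eqref{eq:dual}, yields
\[
1\le Ce^{T\Lambda(1/\eps)}\big(\E[\zeta^{1+\eps''}]\big)^{1-\omega}=Ce^{T\Lambda(1/\eps)}\|\zeta\|_{1+\eps''}^{1-\omega+\eps'} .
\]
The last exponent lies in $[1-3\eps,1]$, and $\eps\Lambda(1/\eps)\le C$. Hence $\log\|\zeta\|_{1+\eps''}\ge-T\Lambda(1/\eps)-C$.

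Finally, $1/\eps''\ge1/\eps-5-C_0$. Choose $1/\eps=q+C_1$, where $C_1\ge5+C_0$ is a large absolute constant. Then $1+\eps''\le p$ and $\Lambda(1/\eps)\le\Lambda(q)+C$, which proves \eqref{eq:goal}.
\end{proof}

\subsection{Hilbert-valued equations with a source.}

\begin{proposition}\label{prop:duh}
Let $(Y,Z)$ be generated by $\xi\in L^p$ and $F\in\cM^p$. Suppose that $|F|\le L\,\cN Y+\gamma|Z|+g$ with $0\le g\in\cM^p$. Then, for all $t\in[0,T]$,
\[
\|Y(t)\|_p+\frac1q\|\cN Y(t)\|_p\le C\Big(e^{(T-t)\Lambda(q)}\|\xi\|_p+\int_t^Te^{(s-t)\Lambda(q)}\|g(s)\|_p\,ds\Big).
\]
\end{proposition}

\begin{proof}
Let $R=(|Y|^2+\delta)^{1/2}$ with $\delta>0$, and let $V\,dW=\langle Y,Z\,dW\rangle_H/R$ be its martingale part. Then $|V|\le|Z|$, and the drift of $R$ is at least $-|F|+(|Z|^2-|V|^2)/(2R)$. Moreover,
\[
\gamma|Z|\le\gamma|V|+\gamma\sqrt{|Z|^2-|V|^2}\le\gamma|V|+\frac{|Z|^2-|V|^2}{2R}+\frac{\gamma^2}2R .
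\]
So this drift is at least $-(L\,\cN R+\gamma|V|+\frac{\gamma^2}2R+g)$. Taking $\vartheta=\gamma V/|V|$, we see that $e^{\gamma^2t/2}R(t)$ is a subsolution with data $e^{\gamma^2T/2}(R(T),g)$. By Lemma~\ref{lem:comp} and $\delta\downarrow0$, we get $|Y|\le CX$, where $X$ solves \eqref{eq:ext} with data $(|\xi|,g)$.

Take a partition $t=t_0<\dots<t_n=T$ of mesh at most $1/q$, and put $g_k=g\one_{(t_{k-1},t_k]}$ and $\eta_k=\int g_k\,ds$. On $[t,T]$ we have $X\le X_0+\dots+X_n$, where $X_0$ is the solution with data $(|\xi|,0)$ and $X_k$ the solution with data $(0,g_k)$. For $k\ge1$, $X_k$ vanishes after $t_k$, and $X_k+\int_t^\cdot g_k\,ds$ is a subsolution on $[t,t_k]$ with data $(\eta_k,0)$. Theorem~\ref{thm:growth} gives, for $r\ge t$,
\[
X_0(r)\le Ce^{(T-t)\Lambda(q)}(E_r[|\xi|^p])^{1/p},\qquad X_k(r)\le Ce^{(t_k-t)\Lambda(q)}(E_r[\eta_k^p])^{1/p}.
\]
The weak maximal inequality implies $E_t[\sup_{r\ge t}(E_r[\eta^p])^{1/p}]\le q(E_t[\eta^p])^{1/p}$. It remains to take $L^p$ norms and sum over $k$, using $\|\eta_k\|_p\le\int_{t_{k-1}}^{t_k}\|g(s)\|_p\,ds$ and $(t_k-t_{k-1})\Lambda(q)\le C$.
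\end{proof}

\section{The Solvability Problem.}\label{sec:solv}

\subsection{Necessary Conditions.}

For $T'\le T$ and $0\le\zeta\in L^2(\cF_{T'})$, let $\cX_{T'}[\zeta]$ be the initial value of the solution of \eqref{eq:ext} with horizon $T'$ and $g=0$. By Lemma~\ref{lem:comp}, this functional is monotone and sublinear. To bound it from below we use a standard argument of Garsia type.

\begin{lemma}\label{lem:low}
Let $M$ be a nonnegative continuous martingale and $U$ a nonnegative continuous adapted process on $[0,T']$. On $\{M(t)>0\}$ put $a^t(s)=\log\max_{t\le r\le s}M(r)$. Then, on this event,
\[
\cN U(t)\ge E_t\Big[\int_t^{T'}U\,da^t\Big].
\]
\end{lemma}

\begin{proof}
For a stopping time $\tau\in[t,T']$, the weak maximal inequality gives $P(a^t(T')-a^t(\tau)>x\,|\,\cF_\tau)\le e^{-x}$. Hence $E_\tau[a^t(T')-a^t(\tau)]\le1$. Taking for $\tau$ the first time after $t$ at which $U$ exceeds $\lambda$, we get
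\[
E_t\Big[\int_t^{T'}\one_{\{U>\lambda\}}da^t\Big]\le P(U^*(t)>\lambda\,|\,\cF_t).
\]
Now integrate over $\lambda>0$.
\end{proof}

\begin{proposition}\label{prop:event}
For all sufficiently large $u$, with $T'=T-1/u$, and all $0<s\le e^{-u}$, there is $A\in\cF_{T'}$ such that
\[
P(A)=s,\qquad\cX_{T'}[\one_A]\ge C^{-1}s\,w(u).
\]
\end{proposition}

\begin{proof}
It suffices to find $B\in\cF_{T'}$ with
\begin{equation}\label{eq:B}
P(B)\ge e^{-u},\qquad\cX_{T'}[\one_B]\ge C^{-1}P(B)\,w(u).
\end{equation}
Indeed, $B$ can be covered by at most $2P(B)/s$ events of probability $s$, and by subadditivity one of them has the required property.

\medskip
\emph{The case $\gamma>0$.} For large $\sigma$, let $M(t)=\exp(\sigma W^1(t)-\sigma^2t/2)$, $\zeta=M(T')$ and $\ell=\sigma^2T'/2$. The function
\[
y(t)=\frac{c\,e^{c\sigma(T'-t)}+(c-\gamma)e^{-(c-\gamma)\sigma(T'-t)}}{2c-\gamma}
\]
is positive and satisfies $y(T')=1$ and $-y'(t)=\gamma\sigma y(t)+\frac{L\sigma^2}2\int_t^{T'}y\,ds$. In particular it decreases. Under $dQ=\zeta\,dP$ we have $E^Q_t[a^t(s)-a^t(t)]\ge\sigma^2(s-t)/2$. Lemma~\ref{lem:low} and an integration by parts give
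\[
\cN(yM)(t)\ge M(t)\,E_t^Q\Big[\int_t^{T'}y\,da^t\Big]\ge\frac{\sigma^2}2M(t)\int_t^{T'}y\,ds .
\]
Thus $yM$ is a subsolution, and $\cX_{T'}[\zeta]\ge y(0)\ge\frac12e^{c\sigma T'}$.

We now truncate $\zeta$. Take $q=\sigma/c$, so that $T'\Lambda(q)=\ell/q=c\sigma T'/2$. Since $\E[\zeta^r]=e^{r(r-1)\ell}$, for $k>0$ we have
\[
\big\|\zeta\one_{\{\zeta>e^{\ell+kq}\}}\big\|_p\le\big(e^{-(p-1)(\ell+kq)}\E[\zeta^{2p-1}]\big)^{1/p}=e^{(4p-3)\ell/q-k}\le Ce^{\ell/q-k}.
\]
By Theorem~\ref{thm:growth}, we can fix $k$, independently of $\sigma$, so that $\cX_{T'}[\zeta\one_{\{\zeta>e^{\ell+kq}\}}]\le\frac14e^{c\sigma T'}$. With $B_j=\{\zeta>e^j\}$, subadditivity then gives
\[
\tfrac14e^{c\sigma T'}\le e^{LT}+\sum_{0\le j<\ell+kq}e^{j+1}\cX_{T'}[\one_{B_j}],
\qquad\text{whereas}\qquad\sum_{j\ge0}e^{j+1}P(B_j)\le5 .
\]
So some $j<\ell+kq$ satisfies $\cX_{T'}[\one_{B_j}]\ge C^{-1}P(B_j)\,e^{c\sqrt{2T'\ell}}$. The Gaussian tail estimate gives $P(B_j)\ge e^{-\ell-C_2\sqrt\ell}$ for a constant $C_2$. Choosing $\ell=u-C_2\sqrt u$ proves \eqref{eq:B}, since $\sqrt{T'\ell}\ge\sqrt{Tu}-C$.

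\medskip
\emph{The case $\gamma=0$.} Let $n=\lceil u^{3/4}\rceil$ and $\ell=u/n$. Consider a Brownian motion $\beta$ started at $1$, with running maximum $\bar\beta$. Let $\tau$ be the first time at which $\beta=\phi(\bar\beta)$, where $\phi(x)=x/(1+\ell-\log x)$, and let $\tau'\ge\tau$ be the exit time from $(0,e^\ell)$. Put $\upsilon=\log\bar\beta(\tau)$. The classical formula for the maximum at a drawdown time \cite{Leh,AY} reads
\[
P(\upsilon>v)=\exp\Big(-\int_1^{e^v}\frac{dx}{x-\phi(x)}\Big)=e^{-v}\Big(1-\frac v\ell\Big),\qquad0\le v<\ell .
\]
Also $\beta(\tau)=e^{\upsilon-\delta}$, where $\delta:=\log(1+\ell-\upsilon)$. Hence $\upsilon$ is uniform on $[0,\ell]$ under the probability $\beta(\tau)\,dP$. Writing $\tilde\E$ for the corresponding expectation, we have $\tilde\E[\upsilon]=\ell/2$ and $\tilde\E[\delta]\ge\log\ell-1$.

Put $t_i=iT'/n$, and split each $[t_i,t_{i+1}]$ into three intervals, the middle one of length $h=(1-1/u)T'/n$. On the first interval, run a copy of $\beta$ up to $\tau$. On the middle one, which we call the pause, keep it constant. On the last one, continue up to $\tau'$. This can be done in the filtration of $W$, by stopping integrals of deterministic functions whose square integrals diverge at the right endpoints. Let $M$ be the product of these $n$ independent martingales. It is a bounded continuous martingale with $M(t_i)\in\{0,e^{i\ell}\}$. In particular $M(T')=e^u\one_B$ with $P(B)=e^{-u}$.

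Let $X$ be the solution with terminal value $M(T')$, and let $a=a^0$ in the notation of Lemma~\ref{lem:low}. We construct, by backward induction, constants $y_i,z_i\ge0$ such that
\begin{equation}\label{eq:ind}
X(t_i)\ge y_iM(t_i),\qquad E_{t_i}\Big[\int_{t_i}^{T'}X\,da\Big]\ge z_iM(t_i).
\end{equation}
We start with $(y_n,z_n)=(1,0)$. Suppose that \eqref{eq:ind} holds at $t_{i+1}$ with constants $(y,z)$. We work on $\{M(t_i)>0\}$, and $\upsilon,\delta$ refer to the copy used on $[t_i,t_{i+1}]$. Since $X$ is a supermartingale, $X\ge yM$ on this interval.

Let $t$ belong to the pause. On $\{M(t_{i+1})>0\}$ we have $a^t(t_{i+1})-a^t(t)=\ell-\upsilon+\delta$. After $t_{i+1}$ we have $da^t=da$ in all cases. Lemma~\ref{lem:low} gives
\[
\cN X(t)\ge y\,E_t\big[M(t_{i+1})(a^t(t_{i+1})-a^t(t))\big]+zM(t)=M(t)\big(y(\ell-\upsilon+\delta)+z\big).
\]
By the equation, at the beginning $t'$ of the pause,
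\[
X(t')\ge\eta\,M(t'),\qquad\eta:=y+Lh\big(y(\ell-\upsilon+\delta)+z\big).
\]
Hence $X(t_i)\ge\tilde\E[\eta]\,M(t_i)$. Next, $a$ increases by $\upsilon$ on $[t_i,t']$, and by $\ell-\upsilon$ on $[t',t_{i+1}]$ when $M(t_{i+1})>0$. Splitting the integral at $t'$ and $t_{i+1}$, and using the supermartingale property again, we get
\[
E_{t_i}\Big[\int_{t_i}^{T'}X\,da\Big]\ge M(t_i)\big(\tilde\E[\eta\upsilon]+y\,\tilde\E[\ell-\upsilon]+z\big).
\]
Put $b=\sqrt{Lh\ell}$ and $\kappa=Lh(\log\ell-1)>0$. Since $\eta\ge y+Lhz$, the two estimates show that we may take
\[
y_i=(1+\tfrac12b^2+\kappa)\,y+Lh\,z,\qquad z_i=\ell\,y+(1+\tfrac12b^2)\,z .
\]

In the coordinates $(y,z\sqrt{Lh/\ell})$, this recursion has the positive definite matrix
\[
\begin{pmatrix}1+\frac12b^2+\kappa&b\\ b&1+\frac12b^2\end{pmatrix}.
\]
Its largest eigenvalue is at least $1+b+\frac12b^2+\frac12\kappa$. The corresponding unit eigenvector has squared first coordinate at least $\frac12$. Therefore
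\[
\log(2y_0)\ge n\log\big(1+b+\tfrac12b^2+\tfrac12\kappa\big)\ge nb+\tfrac12n\kappa-Cn(b^3+b\kappa+\kappa^2).
\]
Here $nb=\sqrt{LTu}+O(1)$, $n\kappa=\frac{LT}4\log u+O(1)$ and $b=O(u^{-1/4})$, so the last term is bounded. Thus $y_0\ge C^{-1}e^{\sqrt{LTu}}u^{LT/8}$. Since $\cX_{T'}[\one_B]\ge e^{-u}y_0$, this proves \eqref{eq:B}.
\end{proof}

\begin{remark}\label{rem:sharp}
For large $q$, take $u=c^2Tq^2/2$ and $s=e^{-u}$. Then $\cX_T[\one_A]\ge\cX_{T'}[\one_A]\ge C^{-1}e^{T\Lambda(q)}\|\one_A\|_p$. Hence \eqref{eq:growth} at $t=0$ is sharp up to the constant $C$.
\end{remark}

\begin{theorem}\label{thm:nec}
(Necessary condition) Let $\nu$ be a probability measure on $[0,\infty)$ with $\int\Psi\,d\nu=\infty$. Then there is an $\cF_T$-measurable $\zeta$ with law $\nu$ for which \eqref{eq:ext}, with $g=0$, has no nonnegative solution. In particular, it has no solution of class (D).
\end{theorem}

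\begin{proof}
Put $s_k=\min\{e^{-k},\nu([e^k,e^{k+1}))\}$. The hypothesis implies $\sum_ke^kw(k)s_k=\infty$. All indices $k$ below are large.

Choose events $G_k$ of probability $k^{-2}$, determined by $W(\frac1k)-W(\frac1{k+1})$, and let $B_k=G_k\setminus\bigcup_{j>k}G_j$. The events $B_k\in\cF_{1/k}$ are disjoint, and $P(B_k)\ge1/(2k^2)$. Let $u_k=k-\log(2k^2)$ and $t_k=1/u_k\ge1/k$. Then $s_k/P(B_k)\le e^{-u_k}$. Apply Proposition~\ref{prop:event} with $u=u_k$ to the Brownian motion $W(t_k+\cdot)-W(t_k)$. It gives an event $A_k\in\cF_T$, independent of $\cF_{t_k}$, with $P(A_k)=s_k/P(B_k)$; if $s_k=0$, we take $A_k=\emptyset$.

The events $A_k\cap B_k$ are disjoint and have probabilities $s_k\le\nu([e^k,e^{k+1}))$. As $\cF_T$ is atomless, there is $\zeta$ with law $\nu$ such that $\zeta\ge e^k$ on $A_k\cap B_k$ for all these $k$.

Suppose that $X\ge0$ is a solution. Lemma~\ref{lem:comp} on $[t_k,T]$, applied with the terminal value $e^k\one_{B_k}\one_{A_k}$, gives
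\[
X(t_k)\ge C^{-1}e^kP(A_k)\,w(u_k)\,\one_{B_k}.
\]
Note that $w(u_k)\ge C^{-1}w(k)$. Stop the nonnegative supermartingale $X$ at $t_k$ on $B_k$ for $k\le N$, and at $T$ elsewhere. This gives
\[
X(0)\ge\sum_{k\le N}\E[X(t_k)\one_{B_k}]\ge C^{-1}\sum_{k\le N}e^kw(k)s_k\longrightarrow\infty,
\]
a contradiction. Finally, a class (D) solution is nonnegative, because $\zeta$ and the generator are.
\end{proof}

\subsection{Sufficient Conditions.}

We first restore the anticipation in $Z$, which was absent from Proposition~\ref{prop:duh}.

\begin{proposition}\label{prop:apriori}
There is a constant $K_1$ such that the following holds for all sufficiently large $q$, with
\[
\beta(q):=\Lambda(q)+1+K_1q\,\hat\alpha(c^2q/2).
\]
Let $(Y,Z)$ be generated by $\xi\in L^p$ and $F\in\cM^p$, and suppose that $|F|\le L\,\cN Y+\gamma|Z|+\cA Z+g_0$ with $0\le g_0\in\cM^p$. Then, for all $t_0\in[0,T)$,
\begin{equation}\label{eq:apriori}
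\big\|(\cN Y+|Z|+|F|)\one_{[t_0,T]}\big\|_{p,0}\le Ce^{(T-t_0)\beta(q)}\big(\|\xi\|_p+\|g_0\|_{p,0}\big).
\end{equation}
\end{proposition}

\begin{proof}
We take $t_0=0$; the general case is identical with the time origin at $t_0$. Write $\beta=\beta(q)$ and $k=\beta-\Lambda(q)$. Since $\hat\alpha$ vanishes at infinity, for any fixed $K_1$ we have $1\le k\le q$ when $q$ is large. The constants $C$ below do not depend on $K_1$. Put
\[
g=\cA Z+g_0,\qquad J=e^{\beta T}\|\xi\|_p+\|g\|_{p,\beta},\qquad\varphi(t)=q\|Y(t)\|_p+\|\cN Y(t)\|_p .
\]
Proposition~\ref{prop:duh} states that
\[
e^{\beta t}\varphi(t)\le Cq\Big(e^{-k(T-t)}e^{\beta T}\|\xi\|_p+\int_t^Te^{-k(s-t)}e^{\beta s}\|g(s)\|_p\,ds\Big).
\]
Young's convolution inequality and $k^{-1/p}\le2/k$ give the first estimate in
\begin{equation}\label{eq:phi}
\|e^{\beta\cdot}\varphi\|_{L^p(0,T)}\le CqJ/k,\qquad\|\varphi\|_{L^p(0,T)}\le CJ .
\end{equation}
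For the second, H\"older's inequality gives $\varphi(t)\le CqJe^{-\beta t}$, and $\beta^{-1/p}\le C/q$.

Now let $\beta'\in\{0,\beta\}$, and suppose that $\|e^{\beta'\cdot}\varphi\|_{L^p(0,T)}+J\le I$. By \eqref{eq:Z} and $q^{p-1}\le2$,
\[
\|Z\|_{p,\beta'}^2\le4I^2+2I\big((L+1)I+\gamma\|Z\|_{p,\beta'}\big).
\]
Hence $\|Z\|_{p,\beta'}+\|F\|_{p,\beta'}\le CI$. For $\beta'=\beta$, estimates \eqref{eq:A} and \eqref{eq:phi} then give
\[
\|\cA Z\|_{p,\beta}\le C\hat\alpha(\beta)\,qJ/k\le CJ/K_1 .
\]
Fix $K_1$ so that this is at most $J/2$. Then $J\le2e^{\beta T}(\|\xi\|_p+\|g_0\|_{p,0})$. For $\beta'=0$ we may take $I=CJ$, and \eqref{eq:apriori} follows.
\end{proof}

\begin{theorem}\label{thm:suff}
(Sufficient condition) Let Assumption~\ref{ass:lip} hold, and suppose that one of the following conditions is satisfied:
\begin{enumerate}
\item[(i)] $\sup_{h>0}\alpha((0,h])/h<\infty$ and $\E\big[\Psi(|\xi|)+\int_0^T\Psi(|f^0(t)|)\,dt\big]<\infty$;
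\item[(ii)] $\E\big[\psi_\mu(|\xi|)+\int_0^T\psi_\mu(|f^0(t)|)\,dt\big]<\infty$ for some $\mu>c\sqrt T$.
\end{enumerate}
Then the IABSEE \eqref{eq:main} has a unique regular solution.
\end{theorem}

\begin{proof}
\emph{Existence.} In case (i), $\hat\alpha(\beta)\le C/\beta$, so $\beta(q)\le\Lambda(q)+C$. We then put $\mu=c\sqrt T$, with $b=0$ if $\gamma>0$ and $b=LT/8$ if $\gamma=0$. In case (ii), $\beta(q)=c^2q/2+o(q)$, and we put $b=0$. In both cases, for large $q$,
\begin{equation}\label{eq:beta}
e^{(T-t_0)\beta(q)}\le Cq^{2b}e^{\mu^2q/2}\,e^{-c^2t_0q/2}.
\end{equation}

Let $\pi_k$ be the radial projection of $H$ onto the ball of radius $e^k$. Let $(Y_k,Z_k)$ be the square-integrable solution with terminal value $\pi_k(\xi)$ and generator $f-f^0+\pi_k(f^0)$, and let $F_k$ be the value of this generator along the solution. Put
\[
G_k=\cN(Y_{k+1}-Y_k)+|Z_{k+1}-Z_k|+|F_{k+1}-F_k| .
\]
We have $|\pi_{k+1}(x)-\pi_k(x)|\le e^{k+1}\one_{\{|x|>e^k\}}$. For large $k$, apply Proposition~\ref{prop:apriori} to the difference of two consecutive solutions, with the exponents $p_k,q_k$ of Lemma~\ref{lem:yano}~(i). That lemma, for the measures $P$ and $dt\otimes P$, and \eqref{eq:beta} give
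\begin{equation}\label{eq:sum}
\sum_ke^{c^2t_0q_k/2}\,\|G_k\one_{[t_0,T]}\|_{p_k,0}<\infty,\qquad0\le t_0<T .
\end{equation}
For $t_0=0$, this shows that $F_k$ converges in $\cM^1$ to some $F$, and that $(Y_k,Z_k)$ is a Cauchy sequence in $\mathcal D$. By \eqref{eq:ucp} and Fatou's lemma, it converges in $\mathcal D$ to the pair $(Y,Z)$ generated by $(\xi,F)$. Assumption~\ref{ass:lip} then gives $F(t)=f(t,Y_{t+},Z_{t+})$, so $(Y,Z)$ is a solution with $Y$ of class (D). For $t_0>0$, \eqref{eq:sum} and Lemma~\ref{lem:yano}~(ii) give $\E\int_{t_0}^T\psi_{c\sqrt{t_0}}(|F|)\,dt<\infty$. Thus the solution is regular.

\medskip
\emph{Uniqueness.} Two regular solutions are of class (D), so they are generated by $(\xi,F)$ and $(\xi,F')$, where $F,F'$ are the values of $f$ along them. The difference $G=F-F'$ satisfies $|G|\le\cK G$. Fix $t_0>0$, and choose $\mu>0$ with $\E\int_{t_0}^T\psi_\mu(|G|)\,dt<\infty$. Suppose that $G=0$ a.e.\ on $[t_2,T]$ for some $t_2\in(t_0,T]$, which is trivially true for $t_2=T$. We show that $G=0$ on $[t_1,t_2]$, where $t_1=\max\{t_0,t_2-\mu^2/(2K_0)\}$.

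We work on $[t_1,t_2]$, with the exponents of Lemma~\ref{lem:yano}~(i) for this $\mu$. Define the cost of a decomposition $G=\sum_{k\ge0}G_k$ as $\sum_k\|G_k\|_{p_k,K_0q_k}$. The weight in the $k$-th norm is at most $e^{\mu^2q_k/2}$. By Lemma~\ref{lem:yano}~(i), the decomposition
\[
G_0=G\one_{\{|G|\le e\}},\qquad G_k=G\one_{\{e^k<|G|\le e^{k+1}\}},\quad k\ge1,
\]
has finite cost.

Any decomposition of finite cost converges in $\cM^1$. By \eqref{eq:ucp}, the generated pairs satisfy $Y^*\le\sum_kY_k^*$ and $|Z|\le\sum_k|Z_k|$. Hence $|G|\le\cK G\le\sum_k\cK G_k$, and the last sum is finite a.e.\ by \eqref{eq:K}. Therefore
\[
G_k':=G\,\frac{\cK G_k}{\sum_j\cK G_j}\qquad(0/0=0)
\]
is a new decomposition of $G$, with $|G'_k|\le\cK G_k$. By \eqref{eq:K}, its cost is at most half the previous one. Since $\|G\|_{1,0}$ is bounded by $C$ times any cost, iteration gives $G=0$ on $[t_1,t_2]$. Finitely many such steps reach $t_0$. As $t_0>0$ is arbitrary, $F=F'$, and the two solutions coincide.
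\end{proof}

\begin{corollary}\label{cor:iff}
Suppose that $\sup_{h>0}\alpha((0,h])/h<\infty$, and let $\nu$ be a probability measure on $[0,\infty)$. The following are equivalent:
\begin{enumerate}
\item[(a)] equation \eqref{eq:main} has a solution with $Y$ of class (D), for every $f$ satisfying Assumption~\ref{ass:lip} with $f^0$ bounded and every $\cF_T$-measurable $\xi$ such that $|\xi|$ has law $\nu$;
\item[(b)] $\int\Psi\,d\nu<\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:suff} shows that (b) implies (a). If (b) fails, take $\zeta$ from Theorem~\ref{thm:nec} and a unit vector $e\in H$. Let $\xi=\zeta e$ and $f=(L\,\cN\langle y,e\rangle_H+\gamma|z^\top e|)\,e$, where $z^\top$ is the adjoint of $z$. If $Y$ were a class (D) solution, then $\langle Y,e\rangle_H$ would be a class (D) solution of \eqref{eq:ext}, which is impossible.
\end{proof}

\section{Application.}\label{sec:app}

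Following the motivation in \cite{FT}, consider the value of a claim $\zeta\ge0$ which carries a running charge on its expected future peak and a charge on its volatility:
\begin{equation}\label{eq:value}
X(t)=\zeta+\int_t^T\Big(L\,E_s\Big[\sup_{s\le r\le T}|X(r)|\Big]+\gamma|V(s)|\Big)ds-\int_t^TV(s)\,dW(s).
\end{equation}
Suppose that the law $\nu$ of the claim satisfies, for some $a>0$ and $\theta\in\mathbb R$,
\[
\nu((x,\infty))\asymp x^{-1}e^{-a\sqrt{2\log x}}(\log x)^{-\theta},\qquad x\to\infty .
\]
Such a claim belongs to $L(\log L)^k$ for every $k$, and to no $L^p$ with $p>1$.

The integral $\int\Psi\,d\nu$ is finite exactly when $\sum_ke^kw(k)\,\nu((e^k,\infty))$ is. By Theorems~\ref{thm:nec} and~\ref{thm:suff}, the critical maturity is
\[
T_*=\frac{4a^2}{\big(\gamma+\sqrt{\gamma^2+2L}\big)^2}.
\]
For $T<T_*$, equation \eqref{eq:value} has a nonnegative solution for every claim with law $\nu$. For $T>T_*$, there is a claim with law $\nu$ for which it has none. At $T=T_*$, a nonnegative solution exists for all these claims if and only if
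\[
\theta>1\quad\text{when }\gamma>0,\qquad\qquad\theta>1+\frac{a^2}4\quad\text{when }\gamma=0 .
\]
If the expected peak is replaced by the current value $|X(s)|$, the equation is solvable whenever $\gamma^2T<a^2$, whatever the value of $L$ \cite{HT}.

\section{Conclusion.}

Under a pointwise Lipschitz condition, dependence on the future supremum moves the critical parameter of the scale $\psi_\mu$ from $\gamma\sqrt T$ to $\frac12(\gamma+\sqrt{\gamma^2+2L})\sqrt T$. Anticipation in $Z$ through strictly positive lags does not move it further. When $\alpha((0,h])=O(h)$, the function $\Psi$ in \eqref{eq:Psi} describes exactly the terminal laws that guarantee solvability, and it contains the factor $(\log x)^{LT/8}$ precisely when $\gamma=0$.

Two questions are not settled here. For lag measures more concentrated near zero, we have found the critical parameter but not the exact integrability class. We also do not know what can be said below $L^2$ under the mean-square Lipschitz condition of \cite{CY,Cheng} alone.

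\begin{thebibliography}{99}

\bibitem{AY} J. Az\'ema and M. Yor, Une solution simple au probl\`eme de Skorokhod, \emph{S\'eminaire de Probabilit\'es XIII}, Lecture Notes in Math. 721, Springer, 1979, 90--115.

\bibitem{BDHPS} Ph. Briand, B. Delyon, Y. Hu, E. Pardoux and L. Stoica, $L^p$ solutions of backward stochastic differential equations, \emph{Stochastic Process. Appl.} 108 (2003), 109--129.

\bibitem{BHT} R. Buckdahn, Y. Hu and S. Tang, Uniqueness of solution to scalar BSDEs with $L\exp(\mu\sqrt{2\log(1+L)})$-integrable terminal values, \emph{Electron. Commun. Probab.} 23 (2018), no. 59.

\bibitem{Cheng} G. Cheng, Stochastic maximum principle for optimal control of infinitely delayed systems of functional type in infinite dimensions, arXiv:2605.24650, 2026.

\bibitem{CY} G. Cheng and S. Yang, Infinite anticipation backward stochastic differential equations, arXiv:2511.15548, 2025.

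\bibitem{FH} S. Fan and Y. Hu, Existence and uniqueness of solution to scalar BSDEs with $L\exp(\mu\sqrt{2\log(1+L)})$-integrable terminal values: the critical case, \emph{Electron. Commun. Probab.} 24 (2019); arXiv:1904.02761.

\bibitem{FHT} S. Fan, Y. Hu and S. Tang, 1D nonlinear backward stochastic differential equations: a unified theory and applications, arXiv:2309.06233.

\bibitem{FT} M. Fujii and A. Takahashi, Anticipated backward SDEs with jumps and quadratic-exponential growth drivers, \emph{Stoch. Dyn.} 19 (2019); arXiv:1705.02440.

\bibitem{Gilat} D. Gilat, The best bound in the $L\log L$ inequality of Hardy and Littlewood and its martingale counterpart, \emph{Proc. Amer. Math. Soc.} 97 (1986), 429--436.

\bibitem{Har} P. Harremo\"es, Some new maximal inequalities, \emph{Statist. Probab. Lett.} 78 (2008), 2776--2780.

\bibitem{HT} Y. Hu and S. Tang, Existence of solution to scalar BSDEs with $L\exp\sqrt{\frac2\lambda\log(1+L)}$-integrable terminal values, \emph{Electron. Commun. Probab.} 23 (2018), no. 27.

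\bibitem{Leh} J. P. Lehoczky, Formulas for stopped diffusion processes with stopping times based on the maximum, \emph{Ann. Probab.} 5 (1977), 601--607.

\bibitem{PY} S. Peng and Z. Yang, Anticipated backward stochastic differential equations, \emph{Ann. Probab.} 37 (2009), 877--902.

\bibitem{YE} Z. Yang and R. J. Elliott, Some properties of generalized anticipated backward stochastic differential equations, \emph{Electron. Commun. Probab.} 18 (2013).

\bibitem{Yano} S. Yano, Notes on Fourier analysis (XXIX): an extrapolation theorem, \emph{J. Math. Soc. Japan} 3 (1951), 296--305.

\end{thebibliography}

\end{document}
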